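# Strong completeness and faithfulness in Bayesian networks with fixed odds ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

In a positive discrete, Gaussian or conditional Gaussian Bayesian network, fix the odds ratios between each variable and its parents in any way that lets every edge have an effect at some common configuration. It is shown that almost every choice of the remaining parameters gives a faithful distribution, and that d-separation is strongly complete for the resulting class. For discrete networks with arbitrary odds ratios, the independences that survive are exactly those forced by equalities between rows of the probability tables.

## 1 INTRODUCTION

The rule of d-separation finds every independence statement entailed by a directed acyclic graph (Geiger et al. 1990). Meek (1995) proved for discrete networks, and Spirtes et al. (1993) for Gaussian networks, that almost every choice of parameters gives a *faithful* distribution, one with no other independences. Meek conjectured the same for conditional Gaussian distributions.

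These results have been extended to chain graphs (Peña 2009, 2011), and Uhler et al. (2013) have estimated the volume of near violations. Boeken et al. (2026) show that faithful networks are open and dense in total variation on general state spaces. They also prove a measure zero theorem for regular conditional exponential families, provided that the family contains a faithful member.

The known theorems thus either let all parameters vary or assume that a faithful member is available. A binary network on $n$ vertices has $\sum_v 2^{|pa(v)|}$ parameters, and many of them need not be in general position. Interactions may be absent, and effects may be equal or opposite by design. The logistic networks with weights $\pm1$, for example, form a null set about which Meek's theorem says nothing.

In this paper I show that the odds ratios need not be generic. They can be chosen by an adversary, and it is enough to vary the base rates, which in a binary network are $n$ numbers. One proof covers the discrete, Gaussian and conditional Gaussian cases, and in the discrete case it identifies all exceptions. The classical theorems and the conditional Gaussian conjecture follow.

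Two earlier ideas are related. Perturbing only biases or external fields is a device from learning theory (Kalai et al. 2009; Chandrasekaran and Klivans 2025), where it is used to learn Boolean functions. Garrabrant (2021) and Mayer (2024) characterize the independences valid under all product laws of a set of noise variables by assigning disjoint sets of noise variables to the two sides. The conclusion of Lemma 13 below has the same form. In their setting probabilities are affine in each noise law, whereas here they are not affine in the parameters being varied. Overcoming this is the main work of the proof.

## 2 STRONG COMPLETENESS WITH FIXED ODDS RATIOS

Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$. Each vertex $v$ is either *discrete*, with a finite state space $\mathcal X_v$ of at least two values, or *Gaussian*, with $\mathcal X_v=\mathbb R$. As usual for conditional Gaussian networks (Lauritzen 1992), discrete vertices have only discrete parents. I write the local distributions in odds ratio form (see Chen 2007):

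$$P(X_v\in dy\mid X_{pa(v)}=x)=\frac{\psi_v(y,x)\,\nu_v(dy)}{\int\psi_v(z,x)\,\nu_v(dz)}. \tag{1}$$

- At a discrete vertex, $\psi_v$ is any positive function and $\nu_v$ is a positive probability vector.
- At a Gaussian vertex, $\psi_v(y,x)=\exp(\eta_v(x)y-\kappa_v(x)y^2/2)$ and $\nu_v=N(m_v,s_v)$ with variance $s_v>0$. Here $\kappa_v\ge0$ depends only on the discrete parents, and for each value of those parents $\eta_v$ is affine in the Gaussian parents.

Every positive discrete network and every nondegenerate Gaussian or conditional Gaussian network has this form. Call $\nu_v$ the **baseline** of $v$. For fixed $\psi$, let $P_\nu$ be the joint distribution and let $\mathcal P_\psi$ be the class of all $P_\nu$. The odds ratios

$$\frac{p(y\mid x)\,p(y'\mid x')}{p(y'\mid x)\,p(y\mid x')}$$

of each local distribution are constant over this class.

The function $\psi_v(\cdot,x)$ is a **row**. Write $f\sim g$ when two functions are proportional, and call proportional rows **tied**. Whatever the baseline, two rows give the same conditional distribution exactly when they are tied.

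Say that $\psi$ is **active** if there is a configuration $x^*$ of all the variables with the following property. For every edge $u\to v$, some change of the coordinate $x^*_u$ alone replaces the row $\psi_v(\cdot,x^*_{pa(v)})$ by a row not tied to it. Tables without ties are active. So are noisy parity networks, and all logistic and linear Gaussian networks with nonzero weights.

A *sentence* is built from statements $A\perp\!\!\!\perp B\mid C$, with $A,B,C$ disjoint, by conjunction and disjunction. It is *derivable* if it follows from the d-separations of $G$ by $\wedge$-introduction and $\vee$-introduction.

**Theorem 1 (Meek; Spirtes et al.)** *A sentence is true of all discrete networks on $G$ if and only if it is derivable. The same holds for Gaussian networks.*

Knowing every odds ratio of an active network allows no further sentence to be inferred.

**Theorem 2 (Strong completeness)** *Let $\psi$ be active. A sentence is true throughout $\mathcal P_\psi$ if and only if it is derivable.*

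For discrete networks the hypothesis can be removed, and context-specific statements (Boutilier et al. 1996) can be included. Let $\mathcal T_\psi$ be the class of all networks on $G$, positive or not, in which parent configurations tied by $\psi$ receive equal conditional distributions. This class contains $\mathcal P_\psi$ and depends only on the pattern of ties. Independence given an event of probability zero counts as true.

**Theorem 3 (Ties)** *Let all vertices be discrete and let $\psi$ be arbitrary. A statement $X_A\perp\!\!\!\perp X_B\mid X_C=c$ is true throughout $\mathcal P_\psi$ if and only if it is true throughout $\mathcal T_\psi$.*

So no numerical relation among odds ratios, within one table or across several, entails an independence beyond those entailed by the ties.

## 3 ASSUMPTIONS FOR LEARNING: GENERIC BASELINES SUFFICE

Learning algorithms based on independence tests, such as PC, are asymptotically reliable for faithful distributions. The usual defense of faithfulness is the following theorem.

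**Theorem 4 (Meek; Spirtes et al.)** *In the full parameter space of the discrete, or Gaussian, networks on $G$, the unfaithful parameters have Lebesgue measure zero.*

The main result of this paper is that the same holds inside each active class $\mathcal P_\psi$.

**Theorem 5 (Measure zero)** *For every $G$ and every active $\psi$, the baselines $\nu$ for which $P_\nu$ is unfaithful to $G$ have Lebesgue measure zero.*

Fubini's theorem and Theorem 4 give such a statement for almost every $\psi$, but do not give it for any specified $\psi$. Two special cases of Theorem 5 show the difference. Choose any nonzero edge weights $J_{uv}$.

- The binary network in which $X_v=1$ has conditional log-odds $t_v+\sum_u J_{uv}X_u$ is faithful for almost every $t\in\mathbb R^n$.
- The Gaussian network $X_v=s_v\sum_uJ_{uv}X_u+\varepsilon_v$, with $\operatorname{Var}\varepsilon_v=s_v$, is faithful for almost every $s\in(0,\infty)^n$.

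For discrete networks there is an exact form.

**Theorem 6 (Dichotomy)** *Let all vertices be discrete and let $\psi$ be arbitrary. For almost every $\nu$, the statements $X_A\perp\!\!\!\perp X_B\mid X_C=c$ true in $P_\nu$ are exactly those true throughout $\mathcal T_\psi$. Hence almost every member of $\mathcal P_\psi$ is faithful if $\mathcal T_\psi$ contains a faithful distribution, and otherwise no member is.*

Theorem 5 implies Theorems 1 and 4. It also gives Meek's conjecture, under the convention on parents adopted in Section 2.

**Corollary 7 (Conditional Gaussian networks)** *Faithful conditional Gaussian networks on $G$ exist, almost all parameters give one, and d-separation is strongly complete for this class.*

In the discrete case the baselines can be replaced by observable quantities, or by a single number.

**Corollary 8 (Marginals; one parameter)** *Let all vertices be discrete and fix $\psi$.*

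*(i) Every list of positive marginal distributions for $X_1,\dots,X_n$ belongs to exactly one member of $\mathcal P_\psi$. Theorems 5 and 6 hold with Lebesgue measure on these marginals.*

*(ii) Let the numbers $\gamma_v(y)$, for $v\in V$ and $y\in\mathcal X_v$, be linearly independent over $\mathbb Q$. For every $\nu$, the baselines proportional to $\nu_v(y)e^{r\gamma_v(y)}$ avoid the exceptional sets of Theorems 5 and 6 for all but finitely many $r\in\mathbb R$.*

Finally, for positive continuous densities, the density theorem of Boeken et al. has a counterpart with the odds ratios held fixed.

**Theorem 9 (General state spaces)** *Let each $\mathcal X_v$ be a Polish space with at least two points, carrying a probability measure $\mu_v$ of full support. Let $\psi_v(y,x)$ be a positive, jointly continuous conditional density with respect to $\mu_v$, and suppose that $\psi$ is active. Take $\nu_v\propto e^{t_v}\mu_v$ in (1), with $t_v$ bounded and continuous. The tuples $(t_v)$ that give a faithful distribution form an open dense set in the supremum norm.*

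## 4 FINAL REMARKS

Three examples mark the limits of Theorem 5.

*The edges must be active at a common configuration.* Take $X\to M\to Y$, and let a binary $Z$ be a further parent of $M$ and $Y$. Let $M$ respond to $X$ only when $Z=0$, and let $Y$ respond to $M$ only when $Z=1$. No edge can be deleted, yet $X\perp\!\!\!\perp Y\mid Z$ for all baselines.

*Positivity cannot be dropped.* Let binary $X$ and $Y$ have the single binary parent $Z$, with log-odds $t_1+Z$ and $t_2+Z$, and let $S=X+Y$. Every edge has an effect at every configuration. Given $S=1$ the odds of $X=1$ are $e^{t_1-t_2}$ for both values of $Z$, and the other values of $S$ determine $X$. Thus $X\perp\!\!\!\perp Z\mid S$ for all baselines. This is the sufficiency of the total score in the model of Rasch (1960).

*In general no vertex can be left out of the perturbation.* In $X\to Z\leftarrow Y$, let $Z$ be a pair consisting of independent noisy copies of $X$ and $Y$. Then $X\perp\!\!\!\perp Y\mid Z$ for all baselines of $X$ and $Y$.

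The results concern exact independence and give no lower bound on the strength of a dependence. I conjecture, but have not proved, that Theorem 5 remains true when discrete vertices depend on Gaussian parents through multinomial logistic regressions.

## 5 APPENDIX A — PROOF SKETCHES

The outer argument is that of Spirtes et al. and Meek. An independence imposes analytic constraints, and a non-trivial constraint holds only on a null set. They obtain non-triviality by switching off unwanted edges. With fixed odds ratios no edge can be switched off, so a different argument is needed.

**Claim 1** *If $X_A\perp\!\!\!\perp X_B\mid X_C=c$ holds for all baselines, then the vertices can be divided into two sides. The density of $(a,b,c)$ is a function of $a$ and the baselines on one side, times a function of $b$ and the baselines on the other.*

The vertices are assigned to sides in topological order. The tool is to let a baseline tend to a point mass, which holds the variable at that value. When all earlier variables are held fixed, the density is a ratio of two integrals against the next baseline. A unique factorization property of these integrals places that baseline on one side.

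**Claim 2** *If $\psi$ is active at $x^*$ and $c=x^*_C$, no d-connecting path crosses between the sides.*

Otherwise there is a chordless directed path along which one side influences the other. Claims 1 and 2 give Theorem 5, and hence Theorem 2.

**Claim 3** *For discrete networks, the factorization in Claim 1 extends to $\mathcal T_\psi$.*

Independence constraints are quadratic in each table, but the factorization can be expressed by identities that are affine in each table. Affine identities extend from $\mathcal P_\psi$ to $\mathcal T_\psi$. This gives Theorems 3 and 6.

## 6 APPENDIX B — PROOFS

A path is d-connecting given $C$ if each of its colliders is in $C$ or has a descendant in $C$, and none of its other vertices is in $C$. I use the soundness of d-separation: if no such path joins $A$ to $B$, then $A\perp\!\!\!\perp B\mid C$ in every network on $G$ (Lauritzen et al. 1990). No earlier completeness theorem is used.

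### 6.1 Parameterizations

Number the vertices so that parents precede children and discrete vertices precede Gaussian ones. The set $\Lambda_v$ of baselines of $v$ is a connected open set in its Euclidean coordinates. Its closure $\bar\Lambda_v$ allows zero probabilities or zero variance, and so contains every point mass. Put $\Lambda=\prod\Lambda_v$ and $\bar\Lambda=\prod\bar\Lambda_v$.

**Lemma 10 (see Mityagin 2020)** *A real analytic function on a connected open subset of $\mathbb R^d$ either vanishes identically or vanishes only on a Lebesgue null set.*

Call a function $f$ on $\mathcal X_v$ **admissible** if it is positive and, when $v$ is Gaussian, proportional to $\exp(\eta y-\kappa y^2/2)$ with $\kappa\ge0$. In that case $\kappa$ is its **curvature**. Rows and products of admissible functions are admissible. Write $\langle f\rangle$ for the function $\nu_v\mapsto\int f\,d\nu_v$. At $\nu_v=N(m,s)$, with $s\geq 0$,

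$$\big\langle e^{\eta y-\kappa y^2/2}\big\rangle=(1+s\kappa)^{-1/2}\exp\frac{s\eta^2+2m\eta-\kappa m^2}{2(1+s\kappa)}. \tag{2}$$

**Lemma 11 (Unique factorization)** *Let $f_1,\dots,f_k,g_1,\dots,g_k$ be admissible, and let $\prod\langle f_i\rangle/\prod\langle g_i\rangle$ be constant on $\Lambda_v$. If $v$ is Gaussian, assume that no three of the $f_i$ have the same curvature. Then, after renumbering, $f_i\sim g_i$ for all $i$.*

**Proof** — For discrete $v$ the brackets are linear forms. The identity extends by homogeneity to all positive vectors, and unique factorization of polynomials applies.

For Gaussian $v$ put $\tau=1/s$ and $t=m/s$. Up to a constant and a term that does not depend on $f$,

$$2\log\langle f\rangle=\frac{(t+\eta)^2}{\tau+\kappa}-\log(\tau+\kappa).$$

Sum over each list and compare coefficients in $t$. The functions $1/(\tau+\kappa)$ for distinct $\kappa$, together with $1$, are linearly independent. The coefficient of $t^2$ therefore shows that each curvature occurs equally often in the two lists, so the logarithms cancel. The other two coefficients show that, for each curvature, the lists have the same $\sum\eta$ and the same $\sum\eta^2$. These sums determine a multiset of at most two numbers. □

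### 6.2 The constraints

Fix disjoint sets $A,B,C$ and a value $c$ of $X_C$, and put $O=A\cup B\cup C$. For $\nu\in\bar\Lambda$ define

$$F(a,b;\nu)=\int\prod_{v\in V}\frac{\psi_v(x_v,x_{pa(v)})}{\langle\psi_v(\cdot,x_{pa(v)})\rangle(\nu_v)}\ \prod_{v\notin O}\nu_v(dx_v),\qquad x_O=(a,b,c). \tag{3}$$

For $\nu\in\Lambda$ this is the density of $X_O$ with respect to $\bigotimes_{v\in O}\nu_v$.

To **pin** $v$ at $y$ is to take $\nu_v$ to be the point mass at $y$. A vertex of $O$ is always pinned at its value in $(a,b,c)$. A pinned vertex contributes the factor $1$ to (3), whatever its parents' values, and passes the value $y$ to its children. In particular,

$$F=1\quad\text{when every vertex is pinned.} \tag{4}$$

**Lemma 12** *(i) $F$ is finite, positive and continuous in $(a,b,c,\nu)$ for $\nu\in\bar\Lambda$. With any set of vertices pinned, it is analytic in the baselines $\nu_u\in\Lambda_u$ of the others.*

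*(ii) Let $v\notin O$. Pin the vertices before $v$, fix the baselines $\omega$ of the vertices after $v$, and let $Q(y)$ be the value of $F$ when $v$ is pinned at $y$. Then $Q$ is admissible. If $v$ is Gaussian, $\omega$ is interior and $Q$ has curvature zero, then $Q$ is constant.*

**Proof** — (i) Write (3) as a finite sum over the discrete variables outside $O$. The discrete factors give nonnegative weights, not all zero, which are rational in the baselines with positive denominators.

In each summand, the Gaussian variables outside $O$ are generated in order from the laws

$$N\big((m+s\eta)/(1+s\kappa),\ s/(1+s\kappa)\big),$$

with $x_O$ held fixed. They are thus an affine function of a standard normal vector $\xi$. By (2), each Gaussian vertex of $O$ contributes the exponential of a concave quadratic in its $\eta$, and hence in $\xi$. So the weight is multiplied by

$$E\exp(q+\ell^T\xi-\xi^TD\xi/2)=\det(I+D)^{-1/2}\exp\big(q+\ell^T(I+D)^{-1}\ell/2\big),$$

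where $D$ is positive semidefinite. The coefficients $q,\ell,D$ have the stated continuity and analyticity.

(ii) Only Gaussian $v$ needs an argument. All discrete vertices are then pinned, and the vertices after $v$ form a linear Gaussian network with input $y$. For interior $\omega$, those in $O$ have a normal law with mean $\mu+yd$ and a positive definite covariance $\Sigma$ that does not depend on $y$. The function $Q(y)$ is proportional to the density of this law at a fixed point. It is therefore admissible with curvature $d^T\Sigma^{-1}d$, which vanishes only if $d=0$. If no later vertex is in $O$, then $Q=1$. Admissibility for boundary $\omega$ follows by taking limits. □

A function of two arguments has **rank one** if it is a function of the first times a function of the second, or equivalently if its $2\times2$ minors vanish. For $\nu\in\Lambda$, continuity shows that $A\perp\!\!\!\perp B\mid C$ holds in $P_\nu$ exactly when $F(\cdot,\cdot;\nu)$ has rank one for every $c$. These minors are the constraints.

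### 6.3 Constraints that hold for all baselines

**Lemma 13 (Splitting)** *Fix $c$, and suppose that $F(\cdot,\cdot;\nu)$ has rank one for all $\nu\in\Lambda$. Then there are a partition $V=L\cup R$, with $A\subseteq L$ and $B\subseteq R$, and positive functions $U,W$ such that*

$$F(a,b;\nu)=U(a,\nu_L)\,W(b,\nu_R)\qquad\text{for all }\nu\in\bar\Lambda. \tag{5}$$

**Proof** — Say that a partition $(L,R)$ of $\{1,\dots,j\}$ *splits* if $L\cap B=R\cap A=\emptyset$ and, for each fixed $(\nu_{j+1},\dots,\nu_n)$, the function $F$ has rank one in the arguments $(a,\nu_L)$ and $(b,\nu_R)$. By continuity it does not matter whether the baselines range over $\Lambda$ or $\bar\Lambda$. The empty partition splits by hypothesis, and a splitting partition for $j=n$ gives (5).

Suppose that $(L,R)$ splits for $j=v-1$. I show that $v$ can be added to one side. Write $\omega=(\nu_{v+1},\dots,\nu_n)$. Let $\alpha$ range over assignments of values to $(L\cup A)\setminus C$, and let $\beta$ range over assignments to the disjoint set $(R\cup B)\setminus C$.

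Let $M_{\alpha\beta}(\nu_v,\omega)$ be the value of $F$ when $a,b$ are read from $\alpha,\beta$ and every vertex before $v$ is pinned at the value given by $\alpha$, $\beta$ or $c$. The matrix $M$ has rank one. Let $Z_{\alpha\beta}$ be the row of $\psi_v$ selected by these values. Consider two conditions.

- (Left) No ratio $M_{\alpha\beta}/M_{\alpha\beta'}$ depends on $\nu_v$.
- (Right) No ratio $M_{\alpha\beta}/M_{\alpha'\beta}$ depends on $\nu_v$.

Call two assignments *neighbors* if they differ at one vertex. Any two assignments are joined by a chain of neighbors, so it is enough to check each condition for neighbors. Neighbors that select different rows of $\psi_v$ differ at a vertex before $v$. They then agree after $v$, and the later vertices can be pinned in the same way for both.

*Step 1: if $v\in A$ then (Left) holds, and if $v\in B$ then (Right) holds.*

For any $v\in O$, formula (3) gives

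$$M_{\alpha\beta}=K_{\alpha\beta}(\omega)\big/\langle Z_{\alpha\beta}\rangle, \tag{6}$$

where $K_{\alpha\beta}$ does not depend on $\nu_v$. When all later vertices are pinned, $K_{\alpha\beta}=Z_{\alpha\beta}(x_v)$.

Let $v\in A$, and let $\beta,\beta'$ be neighbors for which $Z=Z_{\alpha\beta}$ and $Z'=Z_{\alpha\beta'}$ differ. Pin the later vertices, and change the value that $\alpha$ gives to $v$ to an arbitrary $y$. This change affects neither $Z$ nor $Z'$, and the ratio of the two entries of $M$ becomes

$$\frac{Z(y)}{Z'(y)}\cdot\frac{\langle Z'\rangle}{\langle Z\rangle}.$$

Since $M$ has rank one, this ratio does not depend on $y$. Hence $Z\sim Z'$, and (6) gives (Left). The case $v\in B$ is symmetric.

*Step 2: if $v\notin A\cup B$ then at least one of the conditions holds.*

Suppose that both fail. By rank one, the ratios in (Left) do not depend on $\alpha$ and those in (Right) do not depend on $\beta$. So there are neighbors $\alpha_1,\alpha_2$ and neighbors $\beta_1,\beta_2$ such that, with $ij$ abbreviating $\alpha_i\beta_j$,

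$$\text{both } M_{11}/M_{12}\text{ and }M_{11}/M_{21}\text{ depend on }\nu_v. \tag{7}$$

Each ratio does so for some interior $\omega$. By Lemmas 10 and 12, (7) then holds for almost every $\omega$. (If $v=n$ there is just one, empty, $\omega$.) I derive a contradiction from $M_{11}M_{22}=M_{12}M_{21}$.

If $v\in C$, then (6) shows that $\langle Z_{11}\rangle\langle Z_{22}\rangle$ is a constant multiple of $\langle Z_{12}\rangle\langle Z_{21}\rangle$. Lemma 11 gives $Z_{11}\sim Z_{12}$ or $Z_{11}\sim Z_{21}$. By (6), this contradicts (7).

Now let $v\notin O$. Let $Q_{ij}(y;\omega)$ be the value of $M_{ij}$ when $v$ is pinned at $y$. Then

$$M_{ij}=\langle H_{ij}\rangle/\langle Z_{ij}\rangle,\qquad H_{ij}=Z_{ij}\,Q_{ij}(\cdot\,;\omega), \tag{8}$$

and $H_{ij}$ is admissible. Call the entry $ij$ *idle* if $Q_{ij}$ is constant in $y$ for every $\omega$, and *live* otherwise. An idle $M_{ij}$ does not depend on $\nu_v$. By (4), $Q_{ij}\equiv1$ when the later vertices are pinned. This has two consequences for almost every $\omega$.

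(a) *If $ij$ is live, then $H_{ij}$ is proportional to none of the four rows $Z_{kl}$. If $v$ is Gaussian, its curvature also differs from all of theirs.*

For discrete $v$, suppose that $H_{ij}\sim Z_{kl}$ on a set of $\omega$ of positive measure. Proportionality is expressed by analytic equations, so it holds for all interior $\omega$, and by continuity on the boundary. Pinning the later vertices gives $Z_{ij}\sim Z_{kl}$. Hence $H_{ij}\sim Z_{ij}$ for all $\omega$, and $ij$ is idle.

For Gaussian $v$, the curvature of $Q_{ij}$ is

$$\rho(\omega)=2\log Q_{ij}(0;\omega)-\log Q_{ij}(1;\omega)-\log Q_{ij}(-1;\omega).$$

It is analytic, and continuous up to the boundary. If $H_{ij}$ has the curvature of $Z_{kl}$ on a set of positive measure, then $\rho$ is constant. Pinning shows that the constant is zero, and by Lemma 12(ii) the entry is idle.

(b) *If $Z_{11}\not\sim Z_{12}$ then $H_{11}\not\sim H_{12}$, and likewise with $21$ in place of $12$.*

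The two neighbors agree after $v$, so one pinning of the later vertices gives both $H_{11}=Z_{11}$ and $H_{12}=Z_{12}$. Some equation expressing $H_{11}\sim H_{12}$ fails there. It therefore fails at nearby interior $\omega$, and so at almost every $\omega$.

Choose $\omega$ satisfying (7), (a) and (b). By (8),

$$\langle H_{11}\rangle\langle H_{22}\rangle\langle Z_{12}\rangle\langle Z_{21}\rangle=\langle H_{12}\rangle\langle H_{21}\rangle\langle Z_{11}\rangle\langle Z_{22}\rangle .$$

For each idle entry, cancel $\langle H_{ij}\rangle$ against $\langle Z_{ij}\rangle$, leaving a constant. In the Gaussian case, (a) shows that no three of the remaining factors on one side have the same curvature. So Lemma 11 matches the factors on the two sides. By (a), a live $H$ can be matched only with a live $H$.

If $11$ is idle, there is at most one live $H$ on the left, so $12$ or $21$ is idle too. This contradicts (7). If $11$ is live, then $H_{11}$ is proportional to $H_{12}$ or to $H_{21}$. By (b) the corresponding rows are proportional as well, and by (8) this again contradicts (7).

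*Step 3: the partition extends.*

By Steps 1 and 2 and symmetry, assume that (Left) holds and $v\notin B$. Fix assignments $\alpha_0,\beta_0$. They determine values $a_0,b_0$ and pinned baselines $\delta_L,\delta_R$. Since $(L,R)$ splits,

$$F(a,b;\nu)=F(a,b_0;\nu_L,\delta_R,\nu_v,\omega)\cdot\frac{F(a_0,b;\delta_L,\nu_R,\nu_v,\omega)}{M_{\alpha_0\beta_0}(\nu_v,\omega)}.$$

In the numerator of the fraction, carry out the integrations over the vertices from $v$ onward first. The numerator becomes an integral of $M_{\alpha_0\beta}(\nu_v,\omega)$ over the assignments $\beta$ that agree with $b$, against a measure that does not involve $\nu_v$. By (Left), the fraction does not depend on $\nu_v$.

For fixed $\omega$, the first factor is a function of $(a,\nu_L,\nu_v)$ and the second is a function of $(b,\nu_R)$. So $(L\cup\{v\},R)$ splits. □

### 6.4 The constraints are non-trivial

**Lemma 14** *Let $\psi$ be active at $x^*$, let $A$ and $B$ be d-connected given $C$, and take $c=x^*_C$. Then some minor of $F$ does not vanish identically on $\Lambda$.*

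**Proof** — Suppose otherwise, and take $L,R$ from Lemma 13. I first prove the following.

$(*)$ *A directed path that starts outside $C$, ends in $O$, and has no interior vertex in $O$ has both ends on the same side.*

Take a shortest counterexample $v_0\to\dots\to v_k$, say with $v_0\in R$ and $v_k\in L$. By minimality, $v_1,\dots,v_k$ lie in $L$, and the only parent of $v_j$ on the path is $v_{j-1}$.

For $1\le j\le k$, let $g_j(y)$ be the value of $F$ when $v_{j-1}$ is pinned at $y$, the vertices $v_j,\dots,v_k$ have baselines still to be chosen, and all other vertices are pinned at $x^*$. Here $(a,b,c)$ agrees with $x^*$, except that if $j=1$ and $v_0\in B$ its coordinate at $v_0$ is $y$.

In the factorization (5) of $g_1(y)$, the value $y$ enters only $W$, and the baselines of $v_1,\dots,v_k$ enter only $U$. Pinning these vertices at $x^*$ gives $g_1\equiv1$ by (4), so the factor $W$ is constant in $y$. Hence $g_1$ is constant for every choice of these baselines.

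Let $f_j^y$ be the row of $\psi_{v_j}$ selected by $x^*$ with the coordinate $v_{j-1}$ changed to $y$. Since the path has no chords, (3) gives

$$g_k(y)=\frac{f_k^y(x^*_{v_k})}{\langle f_k^y\rangle},\qquad g_j(y)=\frac{\langle f_j^y\,g_{j+1}\rangle}{\langle f_j^y\rangle}\quad(j<k),$$

where the brackets in $g_j$ are evaluated at $\nu_{v_j}$. By activity, for each $j$ there are two of the rows $f_j^y$, say $f$ and $f'$, with $f\not\sim f'$.

Choose the baselines backward along the path so that each $g_j$ is nonconstant. For $j=k$ this is possible because $\langle f\rangle/\langle f'\rangle$ is nonconstant by Lemma 11. Let $j<k$, and suppose that $g=g_{j+1}$ has been made nonconstant. It is admissible by Lemma 12(ii). If $g_j$ were constant for every $\nu_{v_j}$, then

$$\langle fg\rangle\langle f'\rangle=\langle f'g\rangle\langle f\rangle .$$

Lemma 11 would give $fg\sim f'g$ or $fg\sim f$, and both are false. So $g_1$ can be made nonconstant. This contradiction proves $(*)$.

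Now take a d-connecting path from $A$ to $B$, and an edge $u\to w$ on it. The vertex $u$ is not a collider, so $u\notin C$. The vertex $w$ is in $O$ or has a descendant in $O$, because following the arrows along the path leads to a collider or an endpoint. Follow a directed path from $w$ to the first vertex $o$ of $O$ that it meets, with $o=w$ if $w\in O$. By $(*)$, both $u$ and $w$ are on the side of $o$. Thus the whole d-connecting path lies on one side, contradicting $A\subseteq L$ and $B\subseteq R$. □

**Lemma 15** *Let $v$ be discrete. An affine function of the table of $v$ that vanishes on all tables (1) with the given $\psi_v$ vanishes on all tables respecting the ties of $\psi_v$.*

**Proof** — Choose one row from each class of tied rows, say $Z_1,\dots,Z_k$. A table respecting the ties is a list of probability vectors $\theta^1,\dots,\theta^k$, and the affine function can be written as $\sum_{i,y}\ell_i(y)\theta^i(y)$. By hypothesis and homogeneity,

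$$\sum_i\langle\ell_iZ_i\rangle/\langle Z_i\rangle=0$$

on all positive vectors. The linear forms $\langle Z_i\rangle$ are pairwise non-proportional. Clearing denominators shows that $\langle Z_i\rangle$ divides $\langle\ell_iZ_i\rangle$. Since $Z_i$ is positive, $\ell_i$ is constant. The affine function is therefore constant, and so it is zero. □

**Proof of Theorem 3** — One direction holds because $\mathcal P_\psi\subseteq\mathcal T_\psi$. For the other, let $p(a,b;\theta)$ be the probability of $(a,b,c)$ under the tables $\theta$. On $\mathcal P_\psi$ it equals $F(a,b;\nu)\prod_{v\in O}\nu_v(x_v)$, so by Lemma 13 it also factors in the form (5). Fix $a_0,b_0$ and the tables $\theta^0$ of one member of $\mathcal P_\psi$. On $\mathcal P_\psi$ the factorization gives

$$p(a,b;\theta_L,\theta_R)\,p(a_0,b_0;\theta^0)=p(a,b_0;\theta_L,\theta_R^0)\,p(a_0,b;\theta_L^0,\theta_R).$$

Both sides are affine in each table $\theta_v$, because $L$ and $R$ are disjoint. Applying Lemma 15 to one vertex at a time extends the identity to $\mathcal T_\psi$. Since $p(a_0,b_0;\theta^0)>0$, all minors of $p(\cdot,\cdot;\theta)$ vanish there. □

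### 6.5 Measure zero and strong completeness

**Proof of Theorem 5** — For each d-connected triple, Lemma 14 gives a non-trivial analytic constraint that holds whenever $A\perp\!\!\!\perp B\mid C$ does. Its solutions form a null set by Lemma 10. There are finitely many triples, and d-separation is sound. □

**Proof of Theorem 6** — There are finitely many statements $X_A\perp\!\!\!\perp X_B\mid X_C=c$. One that fails somewhere in $\mathcal T_\psi$ fails somewhere in $\mathcal P_\psi$ by Theorem 3, and hence for almost every $\nu$ by Lemma 10. The others hold throughout $\mathcal P_\psi$. If $\mathcal T_\psi$ has a faithful member, then every d-connected triple gives a statement of the first kind, and almost every $P_\nu$ is faithful. If it has none, neither does its subset $\mathcal P_\psi$. □

**Proof of Theorem 2** — Derivable sentences are true by soundness. Conversely, Theorem 5 supplies a faithful $P\in\mathcal P_\psi$. Every atomic statement true in $P$ is a d-separation. By induction on its construction, every sentence true in $P$ is derivable. □

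**Proof of Corollary 7** — Let $\phi_v$ be the identity for Gaussian $v$ and any nonconstant function for discrete $v$. Then

$$\psi_v(y,x)=\exp\Big(\phi_v(y)\sum_{u\in pa(v)}\phi_u(x_u)\Big)$$

is active. Theorems 5 and 2 give existence and strong completeness.

The positive tables, regression coefficients, intercepts and positive variances range over a connected open set, and every marginal density at a fixed point is analytic in them. For each d-connected triple, some minor of the density of $X_O$ is nonzero at the faithful network just found. By Lemma 10 it is nonzero almost everywhere. Tables with zeros form a null set. □

**Proof of Corollary 8** — (i) This is the argument for mixed parameterizations of exponential families (Barndorff-Nielsen 1978), applied one vertex at a time. Fix the baselines before $v$, and write $\nu_v(y)\propto e^{t(y)}$ with $t(y_0)=0$. The marginal probabilities of the values $y\ne y_0$ form the gradient of

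$$\Phi(t)=\sum_xP(X_{pa(v)}=x)\log\sum_y\psi_v(y,x)e^{t(y)}.$$

The Hessian of $\Phi$ is an average of positive definite covariance matrices. Moreover, $\Phi(t)-\log\sum_ye^{t(y)}$ is bounded. So for every positive probability vector $q$, the strictly convex function $\Phi(t)-\sum_yq(y)t(y)$ tends to infinity with $|t|$ and has exactly one critical point.

The map from baselines to marginals is therefore bijective. Its Jacobian is block triangular with invertible diagonal blocks. It is thus a diffeomorphism and preserves null sets.

(ii) Each minor of $p(a,b;\theta)$ is a rational function of the unnormalized baselines, with positive denominator. Substitute $\nu_v(y)e^{r\gamma_v(y)}$ in a numerator that is not identically zero. By linear independence, distinct monomials give exponentials $e^{\lambda r}$ with distinct real $\lambda$. A nonzero finite sum of such exponentials has finitely many real zeros, by induction and Rolle's theorem. There are finitely many minors. □

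### 6.6 General state spaces

**Proof of Theorem 9** — Fix a d-connected triple, and let $E$ be the set of $t=(t_v)$ for which $A\perp\!\!\!\perp B\mid C$ holds. It is enough to show that $E$ is closed and has empty interior.

For bounded continuous $h_v\ge0$, none identically zero, let $p_h$ be the density of $X_O$ with respect to $\bigotimes_{v\in O}\mu_v$ when $\nu_v\propto h_v\mu_v$. Take the version obtained by integrating the product of the local densities. Independence means that the minors of $p_h$ vanish for almost all tuples $(a,a',b,b',c)$.

If $h^j\to h$ uniformly, the joint densities converge pointwise, and hence in $L^1$ by Scheffé's lemma. A subsequence of $p_{h^j}$ then converges almost everywhere to $p_h$. So independence passes to such limits. In particular, $E$ is closed.

Suppose that $t^0$ is an interior point of $E$. Take any $t$, and consider the line $t^0+r(t-t^0)$. Let $r$ be complex, with $|\operatorname{Im}r|\,\|t-t^0\|_\infty<\pi/3$. The denominators in (1), computed with the unnormalized baselines, have real parts bounded away from zero, uniformly in $x$ and locally uniformly in $r$. The joint density is thus holomorphic in $r$ and locally dominated by a constant times $\prod_v\psi_v$.

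It follows that, for almost every tuple, the minor is analytic in $r\in\mathbb R$. For almost every tuple it also vanishes at all small rational $r$, and hence at $r=1$. Thus every $t$ is in $E$. Taking uniform limits, independence holds for every $h\ge0$ as above.

Choose finite sets $S_v\subseteq\mathcal X_v$, each with at least two points, on which the restriction of $\psi$ is still active. It suffices to include $x^*$, one changed parent value for each edge, and two child values witnessing each non-proportionality. Let $\nu_v$ be any positive probability vectors on these sets. For large $j$, choose $h^j_v$ that vanishes outside the disjoint balls of radius $1/j$ around the points $y\in S_v$, and such that $h^j_v\mu_v$ gives the ball around $y$ mass $\nu_v(y)$.

Take any tuple $(a,a',b,b',c)$ from the finite sets. There is a tuple whose coordinates are within $1/j$ of it, at which the relevant $h^j_v$ are positive and the minor of $p_{h^j}$ vanishes. Dividing by these values of $h^j_v$ gives a vanishing minor of (3), with baselines $h^j_v\mu_v$. Since $\psi$ is positive and continuous at the finitely many points of $\prod S_v$, these minors converge to the corresponding minor for the discrete network on $\prod S_v$ with baselines $\nu$.

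All minors of that network therefore vanish for every $\nu$, which contradicts Lemma 14. □
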